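# Restricted Strong Convexity Does Not Make Low-rank Semi-definite Optimization Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factored gradient descent (FGD) minimizes a smooth, restricted strongly convex function of an $n\times n$ positive semi-definite matrix at a linear rate, provided it starts near a rank-$r$ minimizer. Efficient ways to find such a start are known only when the restricted condition number $\kappa$ is below a small constant. We show that some bound of this kind is unavoidable.

Assuming the randomized Gap Exponential Time Hypothesis, there is an absolute constant $\kappa_0$ such that no algorithm running in time $n^{o(\log\log n)}$ approximates the minimizer to relative error $1/10$ on all instances with $\kappa\le\kappa_0$. The hard instances are noiseless least-squares problems with a well-conditioned solution. In particular, matrix sensing is intractable under the restricted isometry property $\delta_{2r}\le\delta_0$, for a fixed $\delta_0<1$. We know of no earlier worst-case hardness result for noiseless recovery with a constant isometry parameter.

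## 1 Introduction

Let $f:\mathbb R^{n\times n}\to\mathbb R$ be convex and differentiable, and consider the problem

$$\text{minimize } f(X)\quad\text{subject to } X\succeq0. \tag{1}$$

When (1) has a minimizer $X^\star$ of rank $r$, it is common to search for it through the factorization of Burer and Monteiro [2]:

$$\underset{U\in\mathbb R^{n\times r}}{\text{minimize}}\ f(UU^\top). \tag{2}$$

Bhojanapalli, Kyrillidis and Sanghavi [1] analyzed gradient descent on (2), which they call FGD. They assume that $f$ is $M$-smooth, and $m$-strongly convex between matrices of rank $r$. For every value of $\kappa=M/m$, they obtain linear convergence from a sufficiently accurate starting point. They ask whether this requirement can be weakened or removed.

For least squares, the answer is known when $\kappa$ is small. Problem (2) has no spurious local minima if $\kappa<3$ [3], and nuclear norm minimization recovers $X^\star$ if $\kappa<3+2\sqrt2$ [4]. Yet *any* finite $\kappa$ makes $X^\star$ the only minimizer of rank at most $r$. The counterexamples above these two thresholds defeat particular methods, and leave open whether another method works for every constant $\kappa$. Solving (1) does not settle the matter, because (1) may also have minimizers of high rank.

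**Overview of results.** We prove, under a standard complexity hypothesis, that no efficient method works for every constant $\kappa$.

- *(i) Hardness at a constant condition number.* Approximating $X^\star$ requires superpolynomial time, even if $f$ is quadratic, $\nabla f(X^\star)=0$, and the condition numbers of $f$ and $X^\star$ are absolute constants (Theorem 4.1).
- *(ii) Initialization.* No polynomial-time procedure can supply the starting point that FGD needs. No modification of FGD converges globally in polynomial time under the assumptions of [1] (Corollary 5.1).
- *(iii) A reduction that yields restricted isometry.* Usual reductions create many near-solutions, whose differences violate restricted isometry. We encode a satisfying assignment as a subspace over $\mathbb F_2$, in a way that excludes every competitor by a constant margin (Theorems 4.2 and 4.3).

**Roadmap.** Section 2 fixes notation and Section 3 builds the instances. Sections 4 and 5 state the results. Section 6 proves them, using three lemmas established in the appendix. Section 7 discusses earlier work and the origins of our techniques.

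## 2 Preliminaries

**Notation.** We write $\|\cdot\|_F$ for the Euclidean norm of a matrix or tensor, and $\|\cdot\|_2$ for the spectral norm. For $X$ of rank $r$, let $\tau(X)=\sigma_1(X)/\sigma_r(X)$. As in [1], $\mathrm{Dist}(U,U')$ is the minimum of $\|U-U'R\|_F$ over orthogonal $R$.

For a subspace $V$ of $G=\mathbb F_2^s$, let $u_V=|V|^{-1/2}\mathbf 1_V\in\mathbb R^G$. The unitary Walsh–Hadamard transform maps $u_V$ to $u_{V^\perp}$. Distinct subspaces satisfy

$$\langle u_V,u_{V'}\rangle=\frac{|V\cap V'|}{\sqrt{|V||V'|}}\le 2^{-1/2}. \tag{3}$$

**Assumptions.** We use the function class of [1].

**Definition 2.1.** A convex function $f$ is *$M$-smooth* if $\nabla f$ is $M$-Lipschitz in the Frobenius norm. It is *$(m,r)$-restricted strongly convex* if, for all $X,Y\succeq0$ of rank at most $r$,
$$f(Y)\ge f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac m2\|Y-X\|_F^2.$$

**Definition 2.2.** A linear map $\mathcal A$ has the *restricted isometry property* (RIP) with $\delta_{2r}\le\delta$ if $(1-\delta)\|Y\|_F^2\le\|\mathcal A(Y)\|^2\le(1+\delta)\|Y\|_F^2$ whenever $\operatorname{rank}Y\le2r$.

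Our only unproved assumption is the following.

**Hypothesis 2.3 (randomized Gap-ETH [5, 6]).** There are constants $c_0,\gamma>0$ and $\Delta$ with the following property. Consider 3-CNF formulas on $p$ variables, each variable occurring in at most $\Delta$ clauses. No bounded-error randomized algorithm running in time $O(2^{c_0p})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma p$ clauses.

The hypothesis is often stated for formulas with $O(p)$ clauses. The linear-size reduction of [7] gives the bounded-occurrence form above.

## 3 From subspaces to sensing problems

The reduction passes through a combinatorial problem.

**Definition 3.1.** A *subspace instance* consists of:

- a space $G=\mathbb F_2^s$ with $N=2^s\ge2$ elements;
- a list $\mathcal M$ of at most $N$ linear maps $G\to G$, including the identity;
- a forbidden set $\Omega\subseteq G$ and an integer $0\le d\le s$.

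A subspace $V$ is *admissible* if $TV\subseteq V$ for all $T\in\mathcal M$ and $|V\cap\Omega|<|V|/4$. The instance is *isolated* if exactly one admissible subspace $V^\star$ has dimension $d$, and $V^\star\cap\Omega=\emptyset$.

An isolated instance may have many admissible subspaces of other dimensions.

**Linearization.** Let $\mathcal S$ be the space of real symmetric matrices $A$, indexed by $G$, such that

$$A(x,y+Tx)=A(x,y)\quad(T\in\mathcal M),\qquad A(x,y)=0\quad(x\in\Omega). \tag{4}$$

Let $\mathcal Z$ be the space of fully symmetric tensors $Z\in\mathbb R^{G^4}$ all of whose slices $Z(\cdot,\cdot,x_3,x_4)$ lie in $\mathcal S$. We also view $Z$ as a symmetric $N^2\times N^2$ matrix, whose column space then lies in $\mathcal S$. Rank and trace refer to this matrix. Let $\mathcal Z_0=\{Z\in\mathcal Z:\operatorname{Tr}Z=0\}$.

For an isolated instance, $Z^\star=u_{V^\star}^{\otimes4}$ belongs to $\mathcal Z$. It is positive semi-definite, with rank one and trace one.

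**The embedding.** We use one random map.

**Lemma 3.2.** There are an absolute constant $C$ and an absolute integer $K\ge23$ such that the following holds. Let $D\ge2$ and $\ell=D^2$, and fix a unit vector $w\in\mathbb R^D$. Draw independent uniform $R_1,\dots,R_D\in\{\pm1\}^{K\ell\times\ell}$, and for symmetric $Z\in\mathbb R^{D\times D}$ put
$$\Phi(Z)=\frac1{K\ell}\sum_{i,j}Z_{ij}R_iR_j^\top .$$
Then $\operatorname{rank}\Phi(Z)\le\ell\operatorname{rank}Z$. With probability at least $1/2$, both of the following hold:

- (a) $\|\Phi(Z)-K^{-1}(\operatorname{Tr}Z)I\|_2\le C\|Z\|_F$ for all symmetric $Z$.
- (b) $\Phi(ww^\top)$ has exactly $\ell$ nonzero eigenvalues, all in $[3/4,5/4]$.

Take $D=N^2$, so that $\ell=N^4$, and set $r=10\ell$. For $0\le j\le s$, let $\Lambda_j(Z)$ be the diagonal matrix that lists each entry of $4^jZ$ exactly $\ell/16^j$ times. Thus $\|\Lambda_j(Z)\|_F^2=\ell\|Z\|_F^2$. With $\mathcal F$ the unitary Walsh–Hadamard transform on $G^4$, define the block-diagonal matrix

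$$\Psi(Z)=(I_{7\ell}\otimes Z)\ \oplus\ \Lambda_d(Z)\ \oplus\ \Lambda_{s-d}(\mathcal FZ)\ \oplus\ \Phi(Z). \tag{5}$$

Its order is $n=N^{\Theta(1)}$.

Let $\mathcal A$ be the orthogonal projection of $\mathbb R^{n\times n}$ onto $\Psi(\mathcal Z_0)^\perp$. Choose any $Z_1\in\mathcal Z$ of trace one, and put

$$b=\mathcal A(\Psi(Z_1)),\qquad f(X)=\tfrac12\|\mathcal A(X)-b\|_F^2. \tag{6}$$

Suppose the instance is isolated, and let $X^\star=\Psi(Z^\star)$. Since $Z^\star-Z_1\in\mathcal Z_0$, we have $\mathcal A(X^\star)=b$. The first three blocks of $X^\star$ are orthogonal projections of ranks $7\ell$, $\ell$ and $\ell$. If Lemma 3.2(b) holds for $ww^\top=Z^\star$, then

$$X^\star\succeq0,\qquad\operatorname{rank}X^\star=r,\qquad\tau(X^\star)\le2,\qquad\|X^\star\|_F^2\le11\ell. \tag{7}$$

**Role of the blocks.** Restricted isometry requires that no nonzero $\Psi(Z)$ with $Z\in\mathcal Z_0$ be close to rank $2r$. The first and last blocks force any offending $Z$ to be nearly a combination of two tensors $u_V^{\otimes4}$ with $V$ admissible. One of the two subspaces must have the wrong dimension. If it is too large, the second block has too much rank. If it is too small, the third block does.

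**Computational cost.** All constraints and maps above have rational coefficients. Exact linear algebra therefore produces $\mathcal A$ and $b$ in time $N^{O(1)}$, without knowledge of $V^\star$.

## 4 Hardness of global recovery

An input to the problem $\mathrm{Sensing}(\kappa)$ consists of an integer $r$, a rational orthogonal projection $\mathcal A$ on $\mathbb R^{n\times n}$, and a rational matrix $b$. Two promises are made:

- **(P1)** $\|\mathcal A(Y)\|_F^2\ge\kappa^{-1}\|Y\|_F^2$ for every $Y$ of rank at most $2r$.
- **(P2)** $b=\mathcal A(X^\star)$ for some $X^\star\succeq0$ of rank $r$ with $\tau(X^\star)\le2$.

The task is to output a matrix $\widehat X$, of any rank, with $\|\widehat X-X^\star\|_F\le\|X^\star\|_F/10$.

Under these promises, the function $f=\frac12\|\mathcal A(\cdot)-b\|_F^2$ is convex, globally $1$-smooth and $(1/\kappa,r)$-restricted strongly convex. Its only minimizer of rank at most $r$ is $X^\star$.

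**Theorem 4.1 (Main theorem).** There is an absolute constant $\kappa_0$ such that, under Hypothesis 2.3, no randomized algorithm solves $\mathrm{Sensing}(\kappa_0)$ with probability at least $2/3$ in time $n^{o(\log\log n)}$. This holds even for inputs of bit length $n^{O(1)}$.

Promise (P1) gives $\delta_{2r}\le1-1/\kappa_0$. So the range $\delta_{2r}<1$, in which low-rank matrices are identifiable [8], contains constants at which they cannot be recovered efficiently.

Theorem 4.1 follows from two unconditional statements.

**Theorem 4.2 (Isolation gives restricted isometry).** There is an absolute constant $\kappa_0$ with the following property. If the subspace instance is isolated and $\Phi$ satisfies Lemma 3.2(a), then the map $\mathcal A$ of Section 3 satisfies (P1) with $\kappa=\kappa_0$.

**Theorem 4.3 (Formulas give isolated instances).** Fix $\varepsilon\in(0,1/4]$ and $\Delta$. There is a randomized algorithm that maps a formula as in Hypothesis 2.3 to a subspace instance with $N=2^{\Theta(p/\log p)}$, in time $N^{O(1)}$. Suppose the formula is satisfiable and $p$ is large. Then, with probability at least $2^{-20\varepsilon p}$, the instance is isolated and an assignment violating $o(p)$ clauses can be read from $V^\star$.

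**Remark 1.** The constant $\kappa_0$ comes from a compactness argument, and we have not estimated it. The rank $r$ of the hard instances grows as a power of $n$.

## 5 Initialization

The linear rate in [1] requires a starting point with
$$\mathrm{Dist}(U^0,U^\star)\le\frac{\sigma_r(U^\star)}{100\,\kappa\,\tau(X^\star)},\qquad X^\star=U^\star U^{\star\top}. \tag{8}$$

**Corollary 5.1.** Under Hypothesis 2.3, no randomized polynomial-time algorithm finds a point satisfying (8) for all convex, $1$-smooth, $(1/\kappa_0,r)$-restricted strongly convex quadratics with a rank-$r$ minimizer. This remains true if $\tau(X^\star)\le2$ and $\nabla f(X^\star)=0$.

*Proof.* Let $e=\mathrm{Dist}(U^0,U^\star)$. By (8),
$$\|U^0U^{0\top}-X^\star\|_F\le2\|U^\star\|_2\,e+e^2\le\|X^\star\|_F/10.$$
Such an algorithm would therefore solve $\mathrm{Sensing}(\kappa_0)$. ∎

Here the algorithm sees all the coefficients of $f$, so the corollary covers more than first-order methods. It also applies to FGD with extra columns, momentum, preconditioning or random restarts.

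**Remark 2.** Lemma 5.1 of [1] proposes to initialize by running projected gradient descent on (1) and truncating. That lemma is stated under restricted strong convexity. Its proof, however, invokes a contraction estimate that requires unrestricted strong convexity. Corollary 5.1 shows that no efficient procedure covers the restricted case, unless Gap-ETH fails.

## 6 Proofs of the main results

### 6.1 Two structural lemmas

The first lemma describes the rank-one matrices near $\mathcal S_{\mathbb C}=\mathcal S+i\mathcal S$. Complex vectors are needed because the real part of a complex rank-one matrix has rank at most two.

**Lemma 6.1.** Let $u\in\mathbb C^G$ be a unit vector, and suppose that $uu^\top$ is within Frobenius distance $\epsilon$ of $\mathcal S_{\mathbb C}$, where $0<\epsilon\le1/200$. Then $\|u-e^{i\theta}u_V\|\le40\epsilon$ for some admissible $V$ and some real $\theta$.

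The second lemma concerns sequences of instances, whose sizes may vary. We suppress the sequence index. For matrices and tensors, $o(\cdot)$ refers to the Frobenius norm.

**Lemma 6.2.** Suppose that $Z\in\mathcal Z$ satisfies
$$Z=2^{-1/2}(A\otimes B+B\otimes A)+o(1),$$
where $A,B\in\mathcal S$ are orthonormal. Then, along a subsequence,
$$Z=\alpha\,u_V^{\otimes4}+\alpha'u_{V'}^{\otimes4}+o(1),$$
where $V\ne V'$ are admissible and $\alpha,\alpha'\in\mathbb C$ are nonzero constants.

### 6.2 Proof of restricted isometry (Theorem 4.2)

It suffices to find an absolute constant $\epsilon_0>0$ such that

$$\|\Psi(Z)-Y\|_F\ge\epsilon_0\|\Psi(Z)\|_F\qquad(Z\in\mathcal Z_0,\ \operatorname{rank}Y\le2r). \tag{9}$$

Indeed, applying (9) to all multiples of $Y$ shows that the sine of the angle between $Y$ and any nonzero element of $\Psi(\mathcal Z_0)$ is at least $\epsilon_0$. This is (P1) with $\kappa_0=\epsilon_0^{-2}$.

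Suppose that no such $\epsilon_0$ exists. For unit $Z\in\mathcal Z_0$, Lemma 3.2(a) gives $\|\Psi(Z)\|_F^2\le(9+KC^2)\ell$. So there is a sequence of isolated instances, maps $\Phi$ and unit tensors $Z\in\mathcal Z_0$ for which $\Psi(Z)$ is within $o(\sqrt\ell)$ of a matrix of rank at most $20\ell$.

By the Eckart–Young theorem, the approximating matrix can be taken block diagonal. Let its blocks have ranks $r_1,\dots,r_4$, with sum at most $20\ell$. Each block has error $o(\sqrt\ell)$.

*Step I: $Z$ is nearly of rank two.* Each singular value of $Z$ occurs $7\ell$ times in the first block. Since $r_1\le20\ell$, the squared error there is at least $\ell\sum_{i\ge3}\sigma_i(Z)^2$. Hence $Z=Z_2+E$, where $Z_2$ is the rank-two truncation and $\|E\|_F=o(1)$.

*Step II: $Z_2$ is nearly traceless.* By Lemma 3.2(a),
$$\Phi(Z)=\Phi(Z_2)+K^{-1}(\operatorname{Tr}E)I_{K\ell}+o(\sqrt\ell).$$
The matrix $\Phi(Z_2)$ has rank at most $2\ell$. So $K^{-1}(\operatorname{Tr}E)I_{K\ell}$ is within $o(\sqrt\ell)$ of a matrix of rank at most $22\ell$. As $K\ge23$, this forces $\operatorname{Tr}E=o(1)$. Since $\operatorname{Tr}Z=0$, we get $\operatorname{Tr}Z_2=o(1)$.

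*Step III: two subspaces appear.* By Steps I and II, the two nonzero eigenvalues of $Z_2$ tend to $2^{-1/2}$ and $-2^{-1/2}$. The corresponding unit eigenvectors $A_1,A_2$ lie in the column space of $Z$, and hence in $\mathcal S$. Apply Lemma 6.2 with $A=(A_1+A_2)/\sqrt2$ and $B=(A_1-A_2)/\sqrt2$. It gives
$$Z=\alpha\,u_V^{\otimes4}+\alpha'u_{V'}^{\otimes4}+o(1),$$
with $V\ne V'$ admissible. The instance is isolated, so $V$ and $V'$ cannot both have dimension $d$.

*Step IV: counting rank.* The first block has $14\ell$ singular values tending to $2^{-1/2}$. Thus $r_1\ge(14-o(1))\ell$, which leaves $r_2,r_3\le(6+o(1))\ell$.

Suppose first that, along a subsequence, one of the subspaces has dimension greater than $d$. Name them so that $\dim V\ge\dim V'$. Then $V\cap V'$ is a proper subspace of $V$, and
$$|V^4\setminus V'^4|\ge\tfrac{15}{16}|V|^4\ge15\cdot16^d.$$
On this set, $\alpha u_V^{\otimes4}+\alpha'u_{V'}^{\otimes4}$ equals $\alpha|V|^{-2}$. Therefore $\Lambda_d(Z)$ is within $o(\sqrt\ell)$ of a diagonal matrix that has at least $15\ell$ equal entries, with total squared modulus at least $\frac{15}{16}|\alpha|^2\ell$. A matrix of rank at most $(6+o(1))\ell$ misses more than half of this mass. This contradicts the error bound for the second block.

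Otherwise, one of the subspaces has dimension less than $d$, and its orthogonal complement has dimension greater than $s-d$. We have
$$\mathcal FZ=\alpha\,u_{V^\perp}^{\otimes4}+\alpha'u_{V'^\perp}^{\otimes4}+o(1),$$
so the same count gives a contradiction in the third block. ∎

### 6.3 Proof of the reduction (Theorem 4.3)

Throughout, $p$ is large, and implied constants may depend on $\varepsilon$ and $\Delta$.

*Step I: packing variables into matrices.* Choose $\beta\in(0,1/2)$ with binary entropy less than $\varepsilon$. Then choose an integer $t\ge3$ with $(1-\beta/2)^t\le\varepsilon/2$. Set
$$k=\Big\lfloor\frac{\log_2p}{2t}\Big\rfloor,\qquad q=2^{tk}\le\sqrt p.$$

Color the variables greedily with $2\Delta+1$ colors, so that variables sharing a clause get different colors. Store each color class in the above-diagonal entries of its own alternating $k\times k$ matrices over $\mathbb F_2$. (Alternating means symmetric with zero diagonal.) Unused entries are dummy variables.

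An assignment is now a tuple $Q=(Q_1,\dots,Q_L)$ of alternating matrices, which we call *blocks*. We have $L=\Theta(p/k^2)$ and $k^2L\le3p$.

A *test* consists of at most $t$ distinct block indices $i$, a vector $a_i\in\mathbb F_2^k$ for each, and a predicate on the vectors $Q_ia_i$. Every clause is a test: its variables lie in different blocks, and we take the $a_i$ to be standard basis vectors.

Let $h=\lceil\varepsilon L\rceil$ and draw $H\in\mathbb F_2^{h\times L}$ uniformly. By a union bound, with probability $1-o(1)$ every nonzero vector in $\ker H$ has weight at least $\beta L$. Assume this from now on. For a tuple $y=(y_1,\dots,y_L)$ of vectors or matrices, write $Hy=(\sum_iH_{ji}y_i)_{j\le h}$. Looking at one coordinate of the $y_i$ at a time gives

$$Hy=0\text{ and }y\ne0\quad\Longrightarrow\quad y_i\ne0\text{ for at least }\beta L\text{ indices }i. \tag{10}$$

*Step II: isolating one assignment.* A *system* consists of a list of tests and an $h$-tuple $S$ of alternating matrices. Call it *rigid at $Q$* if:

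- $HQ=S$ and $Q$ passes every test;
- every $Q'\ne Q$ with $HQ'=S$ fails at least $q$ tests on pairwise disjoint sets of blocks.

We construct a random system that is rigid with the required probability.

Let $\mathcal Q_j$ be the set of assignments for which some set of at most $jtq$ blocks meets every violated clause. We have $|\mathcal Q_0|\ge1$ and $|\mathcal Q_k|\le2^{k^2L}$. Hence $|\mathcal Q_{j+1}|\le2^{kL}|\mathcal Q_j|$ for some $j<k$. Fix this $j$.

There are at most $2^L$ sets of blocks. So there is a set $I$ of at most $jtq$ blocks such that the family $\mathcal Q$ of assignments satisfying all clauses disjoint from $I$ has size

$$|\mathcal Q|\ge2^{-L}|\mathcal Q_j|\ge2^{-(k+1)L}|\mathcal Q_{j+1}|. \tag{11}$$

Each member of $\mathcal Q$ violates at most $\Delta k^2|I|=o(p)$ clauses. Put

$$g=\Big\lceil\frac{\log_2|\mathcal Q_{j+1}|+L+1}{1-2\varepsilon}\Big\rceil\le8p. \tag{12}$$

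The algorithm guesses $I$ and $g$, and is correct with probability at least $2^{-L}/(8p)=2^{-o(p)}$. It draws $S$ uniformly. It also draws $g$ equations
$$\sum_{l=1}^tc_l^\top Q_{i_l}a_l=\xi,$$
with all indices $i_l$, vectors $a_l,c_l$ and bits $\xi$ uniform and independent. Equations with a repeated block index are discarded. The tests are the remaining equations and the clauses disjoint from $I$.

Fix $Q\in\mathcal Q$. Let $\mathcal E_Q$ be the event that $HQ=S$ and $Q$ satisfies all $g$ equations, including the discarded ones. It has probability at least $2^{-hk^2-g}$. Conditioned on $\mathcal E_Q$, the indices and vectors in the equations remain independent and uniform.

Suppose that $\mathcal E_Q$ holds but some $Q'\ne Q$ with $HQ'=S$ violates rigidity. Take a maximal family of disjoint tests failed by $Q'$. Their blocks form a set $J$, with $|J|\le tq$, that meets every test failed by $Q'$. Then $I\cup J$ meets every clause violated by $Q'$, so $Q'\in\mathcal Q_{j+1}$.

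We bound the conditional probability of this for a fixed pair $(Q',J)$. By (10), $Q$ and $Q'$ differ in at least $\beta L$ blocks. Therefore
$$\mathbb E_{i,a,c}(-1)^{c^\top(Q_i-Q_i')a}=\mathbb E_i\,2^{-\operatorname{rank}(Q_i-Q'_i)}\in[0,1-\beta/2].$$
It follows that $Q'$ satisfies a given equation with probability at most $\frac12+\frac\varepsilon4$. The equation is discarded or meets $J$ with probability at most $t^2(1+q)/L\le\varepsilon/4$. So the probability that $J$ meets every retained equation failed by $Q'$ is at most
$$\Big(\frac{1+\varepsilon}2\Big)^g\le2^{-(1-2\varepsilon)g}.$$

There are at most $2^L|\mathcal Q_{j+1}|$ pairs $(Q',J)$. By (12), the system is rigid at $Q$ with conditional probability at least $1/2$.

Rigidity at different assignments gives disjoint events. By (11) and (12), the system is therefore rigid at some $Q\in\mathcal Q$ with probability at least
$$\tfrac12|\mathcal Q|\,2^{-hk^2-g}\ge2^{-3\varepsilon p-2\varepsilon g-o(p)}\ge2^{-19\varepsilon p-o(p)}.$$
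After accounting for the guesses and the choice of $H$, this is at least $2^{-20\varepsilon p}$.

*Step III: the subspace instance.* Let $G=G_0\oplus G_1\oplus\dots\oplus G_L$, where $G_i=\mathbb F_2^k\times\mathbb F_2^k$ for $i\ge1$, and
$$G_0=\{(a,y_1,\dots,y_L)\in(\mathbb F_2^k)^{L+1}:\ Hy=(S_1a,\dots,S_ha)\}.$$
Choose a basis to identify $G$ with $\mathbb F_2^s$. Then $s=\Theta(kL)=\Theta(p/\log p)$. Set $d=k(L+1)$.

The list $\mathcal M$ contains the identity and the projections onto the summands. For each $i\ge1$, it also contains the map that sends a point with $G_0$-component $(a,y)$ to $(a,y_i)\in G_i$.

A point belongs to $\Omega$ if its components $(a_i,y_i)\in G_i$, $i\ge1$, satisfy at least one of the following:

1. $a_i^\top y_i=1$ for some $i$.
2. $a_i=0$ and $y_i\ne0$ for some $i$.
3. On the blocks of some test, the $a_i$ equal that test's vectors and the $y_i$ fail its predicate.

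This instance can be written down in time $N^{O(1)}$.

Suppose the system is rigid at $Q$. Let
$$V^\star=\{(a,Q_1a,\dots,Q_La):a\in\mathbb F_2^k\}\ \oplus\ \bigoplus_{i\ge1}\{(a,Q_ia):a\in\mathbb F_2^k\}.$$
This subspace has dimension $d$, is invariant under $\mathcal M$, avoids $\Omega$, and determines $Q$.

*Step IV: uniqueness.* Let $V$ be admissible of dimension $d$. Invariance under the projections gives $V=\bigoplus_{i\ge0}V_i$ with $V_i\subseteq G_i$. In particular, a uniform point of $V$ has independent components.

A nonzero function of degree at most two on a binary vector space is nonzero on at least a quarter of the points. By condition 1, the form $a^\top y$ must therefore vanish on $V_i$ for every $i\ge1$. Its polar form $a^\top y'+a'^\top y$ is nondegenerate, so $\dim V_i\le k$. Since $\dim V=k(L+1)$, we get $\dim V_0\ge k$.

Call $i\ge1$ *degenerate* if $V_i$ contains a point $(0,y)$ with $y\ne0$. Each degenerate index independently triggers condition 2 with probability at least $2^{-k}$. If there were $2^k$ of them, at least a fraction $1-1/e$ of $V$ would lie in $\Omega$. So fewer than $2^k<\beta L$ indices are degenerate.

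Now let $(0,y)\in V_0$. Invariance gives $(0,y_i)\in V_i$, so $y_i=0$ at every nondegenerate index. Also $Hy=0$, so (10) gives $y=0$. Thus $V_0$ projects injectively onto its first coordinate. As $\dim V_0\ge k$,
$$V_0=\{(a,Q_1'a,\dots,Q_L'a):a\in\mathbb F_2^k\}$$
for some matrices $Q'_i$ with $HQ'=S$.

By invariance and the bound $\dim V_i\le k$, each $V_i$ is the graph of $Q_i'$. Since $a^\top Q_i'a$ vanishes identically, $Q_i'$ is alternating.

If $Q'\ne Q$, then $Q'$ fails $q$ disjoint tests. Each independently triggers condition 3 with probability at least $2^{-tk}=1/q$. Again at least a fraction $1-1/e$ of $V$ would lie in $\Omega$. Hence $Q'=Q$ and $V=V^\star$. ∎

### 6.4 Proof of hardness (Theorem 4.1)

Take $\kappa_0$ from Theorem 4.2, and suppose that an algorithm as in Theorem 4.1 exists. Let $\varepsilon=\min\{c_0/22,1/4\}$.

Given a formula, one *trial* proceeds as follows. Build a subspace instance by Theorem 4.3, then build $(\mathcal A,b,r)$ as in Section 3. Abandon the trial if $\mathcal Z$ has no element of trace one. Otherwise run the assumed algorithm for at most $2^{\varepsilon p}$ steps. Since $\log n=\Theta(p/\log p)$, we have $n^{o(\log\log n)}=2^{o(p)}$, so for large $p$ this cutoff does not affect valid inputs.

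Suppose the formula is satisfiable. By Theorems 4.2 and 4.3, Lemma 3.2 and (7), with probability at least $2^{-20\varepsilon p}/3$ the conclusion of Theorem 4.3 holds, both promises hold, and the algorithm returns a valid $\widehat X$. We show how to recover $V^\star$ in that case.

Average the $7\ell$ diagonal sub-blocks of $\widehat X$ that correspond to the copies of $Z^\star$ in (5). By (7), the resulting tensor satisfies
$$\|\widehat Z-Z^\star\|_F^2\le\frac{11\ell}{100\cdot7\ell}<\frac1{60}.$$
The slice $Z^\star(x,\cdot,\cdot,\cdot)$ has norm $2^{-d/2}$ if $x\in V^\star$, and is zero otherwise. Let $W$ be the set of $x$ at which the slice of $\widehat Z$ has norm greater than $2^{-d/2}/2$. Each misclassified point contributes at least $2^{-d}/4$ to the squared error, so $|W\triangle V^\star|\le2^d/15$. Consequently
$$V^\star=\{z\in G:\ |W\cap(W+z)|>2^{d-1}\}.$$
From $V^\star$ we read an assignment violating $o(p)$ clauses.

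Run $\lceil9\cdot2^{20\varepsilon p}\rceil$ trials, and accept if some trial yields an assignment violating fewer than $\gamma p$ clauses. Satisfiable formulas are accepted with probability greater than $2/3$. Formulas on the other side of the gap are never accepted. The total time is $2^{21\varepsilon p+o(p)}=O(2^{c_0p})$, which contradicts Hypothesis 2.3. ∎

## 7 Related work

**Convex approaches.** Recht, Fazel and Parrilo [8] showed that $\delta_{2r}<1$ gives uniqueness, and that stronger isometry conditions make nuclear norm minimization exact. Cai and Zhang [4] proved that $\delta_{2r}<1/\sqrt2$ suffices and is sharp for that program.

**Factored and thresholding methods.** Local guarantees for general losses appear in [1, 9] and, more recently, in [10]. Global guarantees for the factored sensing problem go back to [11], and the sharp threshold for a benign landscape is $\delta_{2r}<1/2$ [3]. Arbitrary $\kappa$ can be handled by raising the search rank to order $\kappa r$ or more [3, 12, 13]. Those results assume strong convexity at the larger rank, so they do not conflict with Theorem 4.1.

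**Hardness results.** Sparse approximation [14, 15] and matrix completion [16] are hard without an isometry promise. The closest worst-case results concern sparse regression. Zhang, Wainwright and Jordan [17] show that efficient sparse estimators lose accuracy as the restricted eigenvalue becomes small. Gupte, Vafa and Vaikuntanathan [18] relate sparse regression to lattice decoding. To our knowledge, neither gives hardness of noiseless recovery at a constant isometry parameter.

Conjectured barriers for random designs [19] point in the same direction as our theorem, but are not derived from worst-case assumptions. Certifying RIP is also hard [20, 21]. That is a different problem, since here RIP is promised.

| Reference | Condition | Conclusion |
|---|---|---|
| [3] | $\delta_{2r}<1/2$ | No spurious local minima in (2) |
| [4] | $\delta_{2r}<1/\sqrt2$ | Polynomial-time recovery |
| [8] | $\delta_{2r}<1$ | Unique rank-$r$ solution |
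| [1] | Any $\kappa$, start satisfying (8) | Linear convergence of FGD |
| This paper | $\delta_{2r}\le1-1/\kappa_0$ | No polynomial-time recovery, under Gap-ETH |

**Origins of the techniques.**

- Pairing a subgroup indicator with its Fourier transform comes from the uncertainty principle of Donoho and Stark [22].
- Lemma 6.1 adapts a classical argument for recognizing near-subgroups, found in Fournier [23]. It is related to stabilizer testing [24].
- Enforcing product structure through tensor symmetry follows the product test of Harrow and Montanaro [25].
- The map $\Phi$ is a variant of the random quantum channels studied in [26].
- Storing an assignment as a linear map is the parallel Hadamard encoding used by Lin [27].
- Step II of Section 6.3 builds on Valiant–Vazirani isolation [28] and its version with sparse equations [29].

## 8 Conclusion

Restricted strong convexity makes low-rank semi-definite optimization easy near the solution. Under Gap-ETH, it does not make the neighborhood of the solution reachable in polynomial time, even for least squares with a constant condition number. A global guarantee must therefore use more, such as a small condition number, curvature at higher rank, or randomness in the measurements.

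Several questions remain. The smallest isometry constant at which recovery becomes hard lies somewhere in $[1/\sqrt2,1)$. Our lower bound is only slightly superpolynomial, and we do not know whether the problem is NP-hard at constant $\kappa$. The first and last blocks of (5) use matrix structure, so the corresponding statement for sparse vectors needs a further argument.

## A Proofs of the supporting lemmas

### A.1 Proof of Lemma 3.2

We have $\Phi(ww^\top)=RR^\top/(K\ell)$, where $R=\sum_iw_iR_i$ has $\ell$ columns. The rank bound follows by decomposing $Z$ into eigenvectors.

The entries of $R$ are independent, centered and of variance one, with sub-Gaussian norm bounded by an absolute constant. By [30, Theorem 4.6.1], with probability at least $1-2e^{-\ell}$ all its singular values lie within $C'\sqrt\ell$ of $\sqrt{K\ell}$, where $C'$ is absolute. This gives (b) once $K$ is large.

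For (a), we use the Hanson–Wright inequality [30, Theorem 6.2.1]. For a vector $\xi$ of independent signs and any matrix $P$,
$$\Pr\big(|\xi^\top P\xi-\operatorname{Tr}P|>\lambda\big)\le2\exp\Big(-c\min\Big\{\frac{\lambda^2}{\|P\|_F^2},\frac\lambda{\|P\|_2}\Big\}\Big).$$
Fix a unit vector $x$ and a symmetric $Z$ with $\|Z\|_F=1$. Then $x^\top\Phi(Z)x$ is a quadratic form in the signs, with matrix $(K\ell)^{-1}Z\otimes xx^\top\otimes I_\ell$. For $\lambda\ge1$, it deviates from $\operatorname{Tr}Z/K$ by more than $\lambda$ with probability at most $2e^{-c\lambda K\ell}$.

Take a $1/4$-net of vectors $x$, of size at most $9^{K\ell}$, and a $1/2$-net of matrices $Z$, of size at most $5^{D^2}=5^\ell$. For a large absolute $\lambda$, the deviation bound holds on both nets with probability at least $3/4$. Passing from each net to its sphere costs a factor of two. This gives (a) with $C=4\lambda$. ∎

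### A.2 Proof of Lemma 6.1

Let $\mu(x)=|u(x)|^2$, a probability distribution on $G$. Let $\nu(z)=\|u(\cdot+z)-u\|$, which is subadditive in $z$. The map $(x,y)\mapsto(x,y+x)$ permutes $G^2$ and fixes every element of $\mathcal S_{\mathbb C}$. Hence

$$\sum_x\mu(x)\nu(x)^2\le4\epsilon^2. \tag{13}$$

By Markov's inequality, the set $W=\{x:\nu(x)\le8\epsilon\}$ has $\mu(W)\ge15/16$.

Suppose that $\nu(z)\le1/2$. Then
$$\sqrt{\mu(W+z)}\ge\sqrt{15/16}-1/2>1/4,$$
so $W+z$ meets $W$. Thus $z\in W+W$ and $\nu(z)\le16\epsilon$. It follows that
$$V:=\{z:\nu(z)\le1/2\}=\{z:\nu(z)\le16\epsilon\}.$$
Since $32\epsilon\le1/2$, this set is closed under addition, and so is a subspace.

By (13), $\mu(G\setminus V)\le16\epsilon^2$. The average of the translates of $u$ by elements of $V$ is constant on $V$ and lies within $16\epsilon$ of $u$. So $u$ is within $20\epsilon$ of a multiple of $u_V$, and within $40\epsilon$ of a unit multiple.

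Consequently $u_Vu_V^\top$ is within $81\epsilon$ of $\mathcal S_{\mathbb C}$. The second condition in (4) gives $|V\cap\Omega|/|V|\le(81\epsilon)^2<1/4$.

Finally, suppose that $TV\not\subseteq V$ for some $T\in\mathcal M$. Then $Tx\notin V$ for at least half of all $x\in V$. The permutation $(x,y)\mapsto(x,y+Tx)$ therefore moves $u_Vu_V^\top$ by at least $1$. It fixes $\mathcal S_{\mathbb C}$, so it can move this matrix by at most $162\epsilon<1$. This contradiction shows that $V$ is admissible. ∎

### A.3 Proof of Lemma 6.2

We pass to subsequences freely.

*Step I: $A$ and $B$ nearly live on a common plane.* Exchanging the second and third indices of $A\otimes B+B\otimes A$ changes it by a tensor of squared norm $4-8\operatorname{Tr}(A^2B^2)$. Since $Z$ is fully symmetric, this is $o(1)$.

Work in an orthonormal eigenbasis of $A$, with eigenvalues $|a_1|\ge|a_2|\ge\cdots$. Using $\sum_ia_i^2=1$, $\|B\|_F=1$ and $\sum_ia_iB_{ii}=0$, we obtain

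$$1-2\operatorname{Tr}(A^2B^2)=\sum_{i\ne j}(1-a_i^2-a_j^2)B_{ij}^2+\sum_{i<j}(a_jB_{ii}+a_iB_{jj})^2=o(1). \tag{14}$$

Every term in these sums is nonnegative. Also $a_1^2\ge\operatorname{Tr}(A^2B^2)=1/2-o(1)$. Put $\lambda=B_{11}/a_1$, which is bounded. Then (14) gives

$$\sum_{i,j\ge2,\ i\ne j}B_{ij}^2=o(1),\qquad\sum_{j\ge2}(B_{jj}+\lambda a_j)^2=o(1). \tag{15}$$

Let $\zeta=\sum_{j\ge3}a_j^2$. We claim that $\zeta\to0$. Substituting (15) into the second sum of (14) yields
$$\lambda^2\sum_{2\le i<j}a_i^2a_j^2=o(1).$$
By the ordering of the eigenvalues, the last sum is at least $\zeta^2/2$. Moreover, every coefficient $1-a_i^2-a_j^2$ in (14) is at least $\zeta$. If $\zeta$ stayed bounded away from zero, then $\lambda$ and the off-diagonal part of $B$ would tend to zero. By (15), so would $B$, which is impossible. This proves the claim.

There are now two cases.

- If $a_2\to0$, then $A=\pm e_1e_1^\top+o(1)$. By (15), $B$ is supported on its first row and column, up to $o(1)$. Take a plane containing $e_1$ and $Be_1$.
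- If $|a_2|$ stays bounded away from zero, then the coefficient of $B_{1j}^2$ in (14) is at least $a_2^2$ for $j\ge3$. Those entries are then negligible too. Take the plane spanned by $e_1$ and $e_2$.

In both cases, compactness gives isometries $\iota:\mathbb R^2\to\mathbb R^G$, varying along the sequence, and fixed orthonormal symmetric $2\times2$ matrices $A_\infty,B_\infty$ such that
$$A=\iota A_\infty\iota^\top+o(1),\qquad B=\iota B_\infty\iota^\top+o(1).$$
The tensor $Z_\infty=2^{-1/2}(A_\infty\otimes B_\infty+B_\infty\otimes A_\infty)$ satisfies $Z=\iota^{\otimes4}Z_\infty+o(1)$, and is therefore fully symmetric.

Let $\mathcal P$ be the complex span of $A_\infty$ and $B_\infty$. For each fixed $P\in\mathcal P$, the matrix $\iota P\iota^\top$ is within $o(1)$ of $\mathcal S_{\mathbb C}$. Symmetric $2\times2$ matrices form a three-dimensional space, so
$$\mathcal P=\{P=P^\top:\operatorname{Tr}(\Gamma P)=0\}$$
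for some nonzero real symmetric $\Gamma$.

*Step II: $\Gamma$ is invertible.* Otherwise $\Gamma$ is a multiple of $hh^\top$ for a real unit vector $h$. Let $v\perp h$ be a real unit vector. Then $\mathcal P$ contains $vv^\top$ and $vh^\top+hv^\top$.

Fix $\eta=10^{-3}$, and put $u_0=\iota v$ and $u_1=\iota(v+\eta h)/\sqrt{1+\eta^2}$. The matrices $u_0u_0^\top$ and $u_1u_1^\top$ are within $o(1)$ and, eventually, $2\eta^2$ of $\mathcal S$. By Lemma 6.1, $u_0$ and $u_1$ are within $o(1)$ and $80\eta^2$ of unit multiples of subspace vectors. By (3), the two subspaces coincide.

So $u_1$ is within $80\eta^2+o(1)$ of the line $\mathbb Cu_0$. Its actual distance from that line is $\eta/\sqrt{1+\eta^2}$, which is larger. Hence $\Gamma$ is invertible.

*Step III: conclusion.* The equation $v^\top\Gamma v=0$ now has two linearly independent unit solutions $v,v'\in\mathbb C^2$. The matrices $vv^\top$ and $v'v'^\top$ span $\mathcal P$, so
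$$Z_\infty=\alpha v^{\otimes4}+\alpha'v'^{\otimes4}+\alpha''(v\otimes v\otimes v'\otimes v'+v'\otimes v'\otimes v\otimes v).$$
The coefficient of $v\otimes v'\otimes v\otimes v'$ is zero, so full symmetry forces $\alpha''=0$. Since $Z_\infty$ has matrix rank two, $\alpha$ and $\alpha'$ are nonzero.

By Lemma 6.1, $\iota v$ and $\iota v'$ are within $o(1)$ of unit multiples of $u_V$ and $u_{V'}$, for some admissible $V$ and $V'$. These subspaces are eventually distinct, because $v$ and $v'$ are independent. Pass to a subsequence along which the two phases converge, and absorb them into $\alpha$ and $\alpha'$. ∎
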